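# How Much Is Knowing the Goal Worth? Tight Bounds for the Age of Incorrect Information of Regenerative Error Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Age of Incorrect Information (**AoII**) framework, the goal of the communication is expressed by a non-decreasing penalty on the duration of the current error. We determine how much update rate can be saved by knowing this penalty. The error process is a finite Markov chain with one correct state, to which a delivered packet resets it at once. We seek a single policy that is within a factor $K$ of the optimal cost at rate $\delta$ for all penalties simultaneously. Suppose first that the channel is reliable, or that the state of an error is just its age. The worst-case rate needed is then exactly $\delta K\ln\frac{K}{K-1}$ for $K>1$, and $\delta(1+\ln(1/\rho))$ for $K=1$, where $\rho<1$ is the normalized budget. In particular, one policy is within $e/(e-1)$ in both rate and cost, and this constant is optimal. These bounds fail when packet losses and observable error types are present together. For every loss probability in $(0,1)$ and every $K$, $N$ error states can force a rate arbitrarily close to $N\delta$. For $K>1$, a threshold policy matches this in the limit of rare errors. Finally, with two error states and a lossy channel, an AoII-optimal policy can exceed the minimum error probability by an arbitrarily large factor.

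## I. Introduction

Monitoring and control applications occupy a growing share of wireless networks, and their devices can rarely afford to report everything they observe. Semantics-empowered communication proposes to spend the few available transmissions according to what the receiver is trying to achieve [1]. This asks a lot of the designer. The goal must be modeled or learned, it may change, and several applications may rely on the same updates. It is therefore worth knowing how many transmissions the knowledge of the goal can actually save.

The Age of Information [2] measures the time lag at the receiver. The AoII [3] counts only the time during which the receiver has been wrong. Maatouk, Assaad, and Ephremides [4] turned it into a language for goals by charging an arbitrary non-decreasing function $f$ of that time. For a two-state error process, they showed that a randomized threshold policy is optimal under a rate constraint. They also showed that this policy minimizes the error probability, which explained a numerical observation in [5].

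Later work has enlarged the model considerably. State-dependent thresholds were obtained for birth-death errors [6], for general continuous-time chains [7], and for non-linear costs of consecutive errors [8]. General discrete-time sources have been studied with phase-type delays [9] and with hybrid ARQ [10], and semi-Markov sources with a threshold-based risk cost in [11]. Each of these works optimizes a given objective. Policies that are optimal for all non-decreasing age penalties are known in certain queueing systems [12]. To our knowledge, however, the extra rate that one AoII policy needs in order to serve all goals has not been quantified. We do so for finite error chains that have one correct state and are reset immediately by a delivery. Our contributions are the following:

- For reliable channels, and for semi-Markov errors over any erasure channel, we find the exact worst-case trade-off between extra rate and extra cost at every normalized budget. The policy that achieves it uses only the age of the current error. The matching lower bound uses only the time-threshold penalties of [4].
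- For lossy channels with $N$ error states, we show that the rate factor can approach $N$, however large a constant factor is conceded in cost. The example consists of $N$ memoryless error states of the kind used in [4]. We give a threshold policy that matches the bound when errors are rare and the cost factor exceeds one.
- We show that the error-optimality of AoII-optimal policies fails by an unbounded factor once a lossy system has a second error state. We also find the exact worst-case cost factor that can be guaranteed for both objectives, at any rate, in terms of the error load.

Simultaneous approximation of many objectives is a known theme in optimization [13], [14]. The constant $e/(e-1)$ is familiar from randomized rent-or-buy problems [15]. The expression $\rho(1+\ln(1/\rho))$ appears in a prophet inequality of Hill and Kertz [16]. The last step of our upper bound integrates a weak-type inequality, which is the classical route to such expressions.

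Section II motivates the question and Section III formalizes it. Section IV contains the main bounds, and Section V turns to the error framework. Section VI evaluates the bounds and Section VII concludes. The proofs are collected in the appendices.

## II. Why Would the Goal Matter?

In the model of [4], it does not. When the constraint is active, the optimal policy for an unbounded penalty mixes two consecutive thresholds so that its rate equals the budget $\delta$ [4, Theorem 2]. The rate of a threshold policy decreases strictly with the threshold and does not involve $f$ [4, Proposition 2]. The budget therefore determines the policy. Adding a vanishing linear term shows that the same policy is optimal for bounded penalties too.

The reason is that all errors in that model are alike and memoryless. If errors have a typical duration, goals conflict. An application that counts erroneous slots wants an early transmission, which removes most of a burst. An application with a deadline prefers to wait and spend the budget on the bursts that actually reach it.

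An informal calculation suggests the size of this conflict. Suppose that the budget can clear a fraction $\rho$ of all bursts, and that a fraction $s$ of them would reach a given age. A transmitter devoted to that age can clear a share $\min\{1,\rho/s\}$ of those. Matching this share at every age requires clearing a fraction
$$\int_0^1\min\{1,\rho/s\}\,ds=\rho\big(1+\ln(1/\rho)\big)$$
of all bursts.

This calculation neglects three facts. Clearing a burst brings the next one forward, a monotone penalty cannot single out one age, and packets can be lost. We will prove that the first two leave the worst case unchanged. The third changes it from $1+\ln(1/\rho)$ to at least $1/\rho$ when errors have observable types.

## III. Model and Formulation

### A. System Model

As in [4], we model the error process directly. Its state at the end of slot $t$ is $Z_t\in\{0,1,\dots,N\}$, with $Z_0=0$. State $0$ is GOOD and the others are error states. A transition matrix $P$ is given, with $\alpha=P(0,0)<1$, under which $0$ is accessible from every state.

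In slot $t$, the process first moves to a state $Y_t$ drawn from $P(Z_{t-1},\cdot)$. The transmitter observes $Y_t$ and either transmits ($\psi_t=1$) or idles ($\psi_t=0$). A transmission is delivered within the slot with probability $p\in(0,1]$, independently of the past, and the outcome is fed back. We have $Z_t=0$ after a delivery and $Z_t=Y_t$ otherwise. The AoII is
$$S_t=(S_{t-1}+1)\,\mathbb 1\{Z_t\neq0\},\qquad S_0=0 .$$

For example, this describes the tracking of an irreducible random walk on a finite group by a receiver that holds its last sample. In the overheating and fire applications of [4], the error states can record the type and stage of an incident.

We call the system *semi-Markov* if every burst starts in state $1$ and moves from state $k$ only to $k+1$ or to $0$. The error state is then the age of the error, and the burst length can have any distribution with finite support.

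**Remark 1.** In [4], a packet takes one slot, and an error persists with probability $\beta$ when idling and $a<\beta$ when transmitting. For $\beta<1$, that problem is our case $N=1$ with the age shifted by one. Specifically, take
$$p=1-\frac a\beta,\qquad P(1,1)=\beta,\qquad P(0,1)=\frac{\beta(1-\alpha)}{2-\alpha},$$
with $\alpha$ as in [4]. Charge $f(k+1)$ at age $k\ge1$ and $\frac{f(0)+(1-\alpha)f(1)}{2-\alpha}$ at age $0$. Every stationary policy that idles in the GOOD state then keeps its cost, and its rate is multiplied by $\beta$.

### B. System Dynamics

Let $Q$ be the restriction of $P$ to the error states, and let $\eta(z)=P(0,z)/(1-\alpha)$ for $z\ne0$. Define
$$s_0=\frac1{1-\alpha},\qquad s_k=\eta Q^{k-1}\mathbf 1\quad(k\ge1),\qquad \epsilon=\frac1{s_0}\sum_{k\ge1}s_k .$$
For $k\geq 1$, $s_k$ is the probability that an unattended burst lasts at least $k$ slots. The *load* $\epsilon$ is the mean length of such a burst divided by the mean length of a GOOD period.

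A *stationary policy* idles when $Y_t=0$, and transmits with probability $\psi(k,z)$ when $Y_t=z\neq0$ and $S_{t-1}=k-1$. We refer to $k$ as the age of the burst. One burst is described by the row vectors
$$n_1=\eta,\quad u_k(z)=\psi(k,z)n_k(z),\quad x_k=n_k-pu_k,\quad n_{k+1}=x_kQ. \tag{1}$$
The probability that the burst survives its $k$-th slot is $q_k=x_k\mathbf 1$. The probability that it is ended by a delivery is $r=p\sum_ku_k\mathbf 1$. Put $q_0=s_0$. By the renewal-reward theorem, the frequency of bursts $\nu$, the stationary law $(m_k)$ of the AoII, and the update rate $C$ are
$$\nu=\frac1{\sum_{k\ge0}q_k},\qquad m_k=\nu q_k,\qquad C=\frac{\nu r}{p}. \tag{2}$$
We write $T_k=\sum_{j>k}m_j$. Since $x_k=\eta Q^{k-1}-p\sum_{j\le k}u_jQ^{k-j}$ and $Q$ is substochastic,
$$s_k-r\le q_k\le s_k,\qquad \frac1{1+\epsilon}\le s_0\nu\le1. \tag{3}$$

The possible sequences $(n_k,u_k)$ are exactly the solutions of the linear recursion in (1) with $0\le u_k\le n_k$, so they form a convex set. In particular, tossing a coin between two stationary policies at the start of each burst is equivalent to using a stationary policy.

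A *threshold policy* with thresholds $\theta_z\in[0,\infty]$ has $\psi(k,z)=\min\{1,(k-\theta_z)^+\}$. For an integer threshold, it transmits exactly when $k>\theta_z$.

### C. Problem Formulation

A *penalty* is a non-decreasing function $f:\{0,1,\dots\}\to[0,\infty)$. For a causal, possibly randomized policy $\pi$, let
$$J_\pi(f)=\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^{\tau}\mathbb E f(S_t),\qquad C_\pi=\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^{\tau}\mathbb E\psi_t .$$
A designer who knows $f$ and has a budget $\delta\in(0,1]$ can achieve
$$J^*(f,\delta)=\inf\{J_\pi(f):C_\pi\le\delta\}.$$

**Definition 1.** Let $K\ge1$. A policy $\pi$ is *$K$-universal* for the budget $\delta$ if $J_\pi(f)\le KJ^*(f,\delta)$ for every penalty $f$. The *price of not knowing the goal* is
$$\Gamma_K=\inf\{C_\pi/\delta:\ \pi\text{ is $K$-universal}\},$$
with $\Gamma_K=\infty$ if no such policy exists.

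A universal policy may depend on $P$, $p$, $\delta$, and $K$. We measure the budget by
$$\rho=p\delta s_0=\frac{p\delta}{1-\alpha}.$$
When errors are rare and $\rho<1$, this *normalized budget* is approximately the fraction of bursts that the transmitter can afford to clear.

## IV. The Price of Not Knowing the Goal

### A. Structural Results

Let $f_k(S)=\mathbb 1\{S>k\}$ and $T_k^*=J^*(f_k,\delta)$. These are the time-threshold penalties of [4], and $f_0$ gives the error probability. A standard occupation-measure argument [17] reduces the problem to them.

**Lemma 1 (Reduction).**

1. For every causal policy, there is a stationary policy whose rate is no larger and whose cost is no larger for any penalty.
2. Each $T_k^*$ is attained by a stationary policy.
3. A stationary policy is $K$-universal if and only if $T_k\le KT_k^*$ for all $k\ge0$.

The next lemma is the form in which our lower bounds on the rate use universality.

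**Lemma 2 (Comparison per Burst).** Let $\pi$ be stationary and $K$-universal, and let $\pi'$ be stationary with $r'\le\rho$. Then, for all $k\ge0$,
$$\sum_{j>k}q_j\le K(1+\epsilon)\sum_{j>k}q'_j,\qquad\text{and}\qquad \frac{C_\pi}{\delta}\ge\frac{r}{(1+\epsilon)\rho}.$$

*Proof.* Appendix A proves both lemmas. ∎

### B. Reliable Channels and Semi-Markov Errors

For $\rho\in(0,1)$ and $K\ge1$, define
$$\kappa(\rho,K)=1+\int_1^{1/\rho}\Big(1-K+\frac Kv\Big)^{+}dv .$$
Explicitly,
$$\kappa(\rho,K)=\begin{cases}K\ln\dfrac K{K-1},&\text{if }\rho\le1-\dfrac1K,\\[2mm] 1+K\ln\dfrac1\rho-(K-1)\Big(\dfrac1\rho-1\Big),&\text{otherwise.}\end{cases} \tag{4}$$

**Theorem 1 (Universal Policy).** Suppose that $p=1$ or that the system is semi-Markov. Let $\rho\in(0,1)$ and $K\ge1$. There is a $K$-universal stationary policy with rate at most $\kappa(\rho,K)\,\delta$ whose transmission probability depends only on the age of the burst.

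*Proof.* See Appendix B. ∎

The bound holds for every $N$ and every load. When $p=1$, the competing policies know the goal and observe an arbitrary error state, which may even reveal when the burst would end. The theorem therefore limits the combined value of this information. No improvement is possible, even when the competitors observe only the age.

**Theorem 2 (Matching Lower Bound).** Fix $p\in(0,1]$, $\rho\in(0,1)$, and $K\ge1$. The supremum of $\Gamma_K$ over semi-Markov systems with success probability $p$ and normalized budget $\rho$ equals $\kappa(\rho,K)$.

*Proof.* See Appendix C. ∎

For $K>1$, the largest value of $\kappa(\cdot,K)$ is $K\ln\frac K{K-1}$. This is at most $K$ exactly when $K\ge e/(e-1)$, which gives the following.

**Corollary 1.** Under the hypotheses of Theorem 1, one policy is within a factor $e/(e-1)$ of the budget in rate and of the optimum in cost, for every penalty. No smaller constant works for all such systems.

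The proof of Theorem 2 uses burst lengths with several time scales. Half of the logarithm already appears for the uniform distribution.

**Proposition 1 (Uniform Bursts).** Fix $\rho\in(0,1)$ and $p=1$. Consider the semi-Markov system with burst length uniform on $\{1,\dots,N\}$ and $s_0=N^2$. Then $\liminf_{N\to\infty}\Gamma_1\ge1+\frac12\ln(1/\rho)$.

*Proof.* See Appendix C. ∎

**Remark 2 (Several GOOD States).** The assumption of one GOOD state cannot simply be dropped. Let $p=1$ and $H\ge3$. Let the process move deterministically along $0,1,\dots,2H$, where the odd states are errors and the even ones are GOOD. It then enters a cycle of length $H$ in which only the first two states are errors. A delivery returns it to $0$. Take $\delta=1/(2H+1)$.

Never transmitting gives $J(f_0)=2/H$, and transmitting at the entrance of the cycle gives $J(f_1)=0$. A $K$-universal policy must therefore spend a zero fraction of time beyond the first state of the cycle. Every other slot is erroneous, follows an erroneous slot, or contains a delivery. Hence $C_\pi\ge1-2J_\pi(f_0)\ge1-4K/H$, so for large $H$ the policy transmits almost all the time.

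### C. Unreliable Channels with Several Error States

When packets can be lost, a transmitter cannot wait until the deadline. It must start early on the bursts most likely to reach it, and different deadlines may point to different bursts. One remedy is to give every error state a budget of its own.

**Theorem 3 (Universal Threshold Policy).** For every system and every budget, there is a $(1+\epsilon)$-universal threshold policy with rate at most $\min\{(1+\epsilon)N,\ 1/\rho\}\,\delta$.

*Proof.* See Appendix D. ∎

In the worst case nothing better can be done, even if a large loss in cost is accepted.

**Theorem 4 (Lower Bounds under Packet Loss).** Fix $p\in(0,1)$, $K\ge1$, and $\gamma>0$.

1. For every $N$, there are a system with $N$ error states, diagonal $Q$, and load below $\gamma$, and a budget, such that $\Gamma_K>N-\gamma$.
2. For every $\rho\in(0,1)$, there is a system with normalized budget $\rho$ and load below $\gamma$ such that $\Gamma_K>1/\rho-\gamma$.

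*Proof.* See Appendix E. ∎

Thus, for $p<1$, $K>1$, and load tending to zero, the worst-case price is exactly $N$ when $N$ is fixed and exactly $1/\rho$ when $\rho$ is fixed. In the second case, a universal policy must end almost every burst by a delivery. For $p=1$, the price never exceeds $K\ln\frac K{K-1}$. The worst case is therefore discontinuous at the reliable channel.

### D. Algorithm Implementation

The policy of Theorem 1 is built from a concave hull. Put $D_{-1}=0$ and $D_k=s_0+\dots+s_k$.

1. Compute $T_0^*,T_1^*,\dots$ up to the first index $\bar k$ with $T^*_{\bar k}=0$. Set $a_{-1}=0$ and $a_k=1-KT_k^*$.
2. Let $\Phi$ be the least concave function on $[0,D_{\bar k}]$ with $\Phi(D_k)\ge a_k$ for $-1\le k\le\bar k$. Let $y_k$ be its slope on $[D_{k-1},D_k]$, and set $y_{\bar k+1}=0$.
3. Call $k\in\{0,\dots,\bar k\}$ a *corner* if $y_k>y_{k+1}$ and $s_{k+1}>0$. For each corner $k$, transmit at age $k+1$ with probability
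$$\frac1p\Big(1-\frac{y_{k+1}}{y_k}\Big). \tag{5}$$
Idle at all other ages.

Each $T_k^*$ is the value of a finite constrained Markov decision process, because the ages above $k$ can be merged. It can thus be found by linear programming [17]. We have $\bar k\le\lceil1/\delta\rceil$ when $p=1$, and $\bar k\le N$ in the semi-Markov case.

The policy of Theorem 3 needs $N$ one-dimensional searches. For each error state $z$, consider the policy that uses a threshold $\theta$ in $z$ and never transmits elsewhere. Let $\theta_z^\circ$ be the smallest $\theta$ for which this policy has $r\le(1+\epsilon)\rho$. The universal policy uses all the thresholds $\theta_z^\circ$ together.

## V. Comparison with the Error Framework

In the model of [4], the AoII-optimal policy also minimizes the error probability $J_\pi(f_0)$. Theorem 1 preserves a version of this property. Under its hypotheses, one policy of rate at most $(1+\ln(1/\rho))\delta$ does as well as the error-optimal policy and every AoII-optimal policy of rate $\delta$.

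With a lossy channel and a second error state, no amount of rate need reconcile the two objectives.

**Theorem 5 (Incompatibility).** Fix $p\in(0,1)$, $\epsilon>0$, $K_0\ge1$, and $1\le K<1+\epsilon$. There are a system with $N=2$ and load $\epsilon$, and an integer $k$, such that every causal policy, whatever its rate, satisfies
$$J_\pi(f_0)>K_0\,J^*(f_0,1)\qquad\text{or}\qquad J_\pi(f_k)>K\,J^*(f_k,1).$$

*Proof.* See Appendix F. ∎

With $K=1$, the theorem says that every unconstrained optimal policy for $f_k$ has more than $K_0$ times the minimum error probability. This happens because a harmless error is worth keeping: while it lasts, a dangerous one cannot begin. With $K_0=K$, the theorem shows that the cost factor $1+\epsilon$ in Theorem 3 is the best possible for every load, at any rate.

## VI. Numerical Results

Table I evaluates formula (4). Its entries are exact worst-case values, rounded to two decimals.

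**Table I.** Worst-case rate factor for reliable channels or semi-Markov errors.

| Cost factor $K$ | $\rho=0.5$ | $\rho=0.1$ | $\rho=0.01$ | $\rho\to0$ |
|---|---|---|---|---|
| $1$ | 1.69 | 3.30 | 5.61 | $\infty$ |
| $1.01$ | 1.69 | 3.24 | 4.66 | 4.66 |
| $1.1$ | 1.66 | 2.63 | 2.64 | 2.64 |
| $e/(e-1)$ | 1.51 | 1.58 | 1.58 | 1.58 |
| $2$ | 1.39 | 1.39 | 1.39 | 1.39 |

Suppose that $\rho=0.01$ and that a 10% loss in cost is acceptable. Over a reliable channel, 2.64 times the budget serves every penalty at once, including the video distortion, breakdown, and fire damage penalties of [4]. Over a lossy channel with observable error types, Theorem 4 gives systems that need nearly 100 times the budget. Those systems involve very small deadline-violation probabilities, so that lower bound is most relevant to highly reliable applications.

## VII. Conclusion and Future Work

For error chains with one correct state and immediate resets, we have found the worst-case value of knowing the AoII penalty. It is logarithmic in the inverse normalized budget when the channel is reliable or the errors are semi-Markov, and it becomes a constant once any fixed loss in cost is allowed. With packet losses and observable error types, it can be as large as the number of error states. Our upper bounds do not cover random delays or sources whose error dynamics depend on the value held by the receiver. Remark 2 shows that further assumptions are needed when there are several correct states, and finding natural ones remains open.

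## Appendix A: Proof of Lemmas 1 and 2

*Lemma 1, part 1.* Given a causal policy $\pi$, average over $t=1,\dots,\tau$ the probabilities of the events
$$\{S_t=k\},\qquad\{S_{t-1}=k-1,\,Y_t=z\},\qquad\{S_{t-1}=k-1,\,Y_t=z,\,\psi_t=1\},$$
where $z\neq 0$. Along a subsequence of horizons, all these averages converge. Call the limits $\bar m_k$, $\bar n_k(z)$, and $\bar u_k(z)$. For $k\ge1$, each probability is at most $s_k$, and $\sum_k s_k<\infty$. Hence $\sum_k\bar m_k=1$. For $k\ge1$, the dynamics give
$$\bar n_1=(1-\alpha)\bar m_0\eta,\qquad \bar n_{k+1}=(\bar n_k-p\bar u_k)Q,\qquad \bar m_k=(\bar n_k-p\bar u_k)\mathbf 1 .$$
Define $\psi(k,z)=\bar u_k(z)/\bar n_k(z)$, with $0/0=0$. Then $(\bar n,\bar u,\bar m)$ equals $(1-\alpha)\bar m_0$ times the sequences $(n,u,q)$ of this stationary policy. Normalization forces $(1-\alpha)\bar m_0=\nu$. The stationary policy thus has cost $\sum_kf(k)\bar m_k$ and rate $\sum_k\bar u_k\mathbf 1$. By Fatou's lemma, these are at most $J_\pi(f)$ and $C_\pi$.

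*Part 2.* The stationary policies form a compact set in the product topology. The quantities $q_k$ and $u_k\mathbf 1$ are continuous and bounded by $s_k$. Therefore $r$, $\nu$, $C$, and $T_k$ are continuous, and $T_k$ attains its minimum on the non-empty closed set $\{C\le\delta\}$. By part 1, this minimum is $T_k^*$.

*Part 3.* Necessity follows by taking $f=f_k$. For sufficiency, every stationary policy satisfies
$$J(f)=f(0)+\sum_{k\ge0}\big(f(k+1)-f(k)\big)T_k ,$$
and all coefficients are non-negative. By part 1, $J^*(f,\delta)$ is at least the same expression with $T_k^*$ in place of $T_k$.

*Lemma 2.* By (2) and (3), $C_{\pi'}\le r'/(ps_0)\le\delta$. Hence $T_k\le KT_k'$. The first claim follows because $\nu'/\nu\le1+\epsilon$. The second follows from $C_\pi/\delta=s_0\nu r/\rho$ and (3). ∎

## Appendix B: Proof of Theorem 1

We use the notation of Section IV-D.

*Step 1: The hull is well defined.* In the semi-Markov case, $T_N^*=0$. If $p=1$, the policy with threshold $k$ in every state has $T_k=0$ and rate $s_{k+1}/D_k\le1/(k+1)$. So $\bar k$ is finite in both cases.

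For $1\le k\le\bar k$ we have $s_k>0$, since otherwise $T_{k-1}^*=0$. The points $D_{-1},\dots,D_{\bar k}$ are therefore distinct. Since $a_k<1=a_{\bar k}$ for $k<\bar k$,
$$\Phi(0)=0,\qquad\Phi(D_{\bar k})=1,\qquad y_0\ge\dots\ge y_{\bar k}>0 .$$
A corner is a vertex of the hull, so $\Phi(D_k)=a_k$ at every corner $k$.

*Step 2: An optimal policy touches each corner.* Fix a corner $k$. Let $\nu$, $r$, $m_j$, and $T_j$ belong to a stationary policy of rate at most $\delta$ that attains $T_k^*$, and put $T_{-1}=1$. Then
$$1-KT_j\le\Phi(D_j)\qquad(-1\le j\le\bar k),$$
with equality at $j=k$. Subtracting this equality from the inequalities for $j=k-1$ and $j=k+1$ gives
$$y_ks_k\le Km_k,\qquad y_{k+1}s_{k+1}\ge Km_{k+1}. \tag{6}$$
When $k=\bar k$, the second inequality holds because both sides are zero.

*Step 3: The numbers in (5) are probabilities.* This is clear for $p=1$. In a semi-Markov system, every stationary policy satisfies $m_{k+1}/s_{k+1}\ge(1-p)\,m_k/s_k$. Together with (6), this gives $y_{k+1}\ge(1-p)y_k$, as required.

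*Step 4: The policy is $K$-universal.* We mark the quantities of the policy (5) with a circle. Since it depends only on the age, (1) gives $q_k^\circ=s_ky_k/y_0$ for $k\le\bar k$, and $q_k^\circ=0$ afterwards. As $\sum_{k\le\bar k}s_ky_k=\Phi(D_{\bar k})=1$, we obtain $\nu^\circ=y_0$ and $m_k^\circ=s_ky_k$. Consequently,
$$T_k^\circ=1-\Phi(D_k)\le KT_k^*\qquad(0\le k\le\bar k),$$
and $T_k^\circ=0$ for larger $k$. Lemma 1 now applies.

*Step 5: The rate.* For $0\le k\le\bar k$, define
$$c_k=\frac{s_{k+1}}{D_k},\qquad W_k=\Phi(D_k)-y_{k+1}D_k,$$
and put $W_{-1}=0$. The sequence $c_k$ is non-increasing, with $c_0=1/s_0$. Moreover, $W_k\le1$ and $W_k-W_{k-1}=D_k(y_k-y_{k+1})\ge0$. Deliveries at age $k+1$ have frequency $s_{k+1}(y_k-y_{k+1})$. Therefore
$$pC^\circ=\sum_{k=0}^{\bar k}c_k(W_k-W_{k-1})=\int_0^{1/s_0}\sum_{k:\,c_k>x}(W_k-W_{k-1})\,dx. \tag{7}$$

We bound $W_k$ at a corner $k$ using the policy of Step 2. By (2) and (3), that policy satisfies
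$$1-T_k\le\nu D_k,\qquad m_{k+1}\ge\nu s_{k+1}-\nu r\ge\nu s_{k+1}-p\delta .$$
With (6), this yields $y_{k+1}\ge K(\nu-p\delta/s_{k+1})$. The burst frequency $\nu$, which varies from one corner to another, now cancels:
$$W_k=1-K+K(1-T_k)-y_{k+1}D_k\le1-K+\frac{Kp\delta}{c_k}. \tag{8}$$

For $x>0$, the set $\{k:c_k>x\}$ is an initial segment, and only its corners contribute to the sum in (7). That sum is thus either zero or equal to $W_k$ for a corner with $c_k>x$. By (8) and $W_k\le1$,
$$pC^\circ\le\int_0^{1/s_0}\min\Big\{1,\Big(1-K+\frac{Kp\delta}x\Big)^+\Big\}dx=p\delta\,\kappa(\rho,K),$$
where we substituted $x=p\delta v$. ∎

## Appendix C: Proof of Theorem 2 and Proposition 1

*Theorem 2.* The upper bound is Theorem 1. For the lower bound, fix an integer $M\ge1$ and let the integer $H$ tend to infinity. For $0\le j\le M$, set
$$\sigma_j=\rho^{j/M},\qquad h_j=H^{M+1-j},\qquad t_0=0,\qquad t_{j+1}=t_j+h_j,$$
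and put $\sigma_{M+1}=0$. Consider the semi-Markov system with $s_k=\sigma_j$ for $t_j<k\le t_{j+1}$, and $s_k=0$ for $k>t_{M+1}$. Take $s_0=H^{M+2}$ and $\delta=\rho/(ps_0)$, so that $\epsilon\to0$. Each block of ages is much longer than all later blocks together, which lets the penalty $f_{t_j}$ isolate block $j$.

Let $\pi'_j$ use the threshold $t_j$ on a burst with probability $\rho/\sigma_j$, and otherwise ignore that burst. It has $r'\le\rho$, and
$$\sum_{k>t_j}q_k'\le(\sigma_j-\rho)h_j+\sum_{i>j}h_i+\frac1p=\big(\sigma_j-\rho+o(1)\big)h_j .$$

Now let $\pi$ be stationary and $K$-universal. Write $q_k=s_k\xi_k$, where $\xi_k=\prod_{i\le k}(1-p\psi(i,i))$ is non-increasing. Then $\sum_{k>t_j}q_k\ge\sigma_jh_j\xi_{t_{j+1}}$, and Lemma 2 gives
$$\xi_{t_{j+1}}\le K(1-\rho/\sigma_j)+o(1),$$
uniformly in $\pi$. An unattended burst has length $t_{j+1}$ with probability $\sigma_j-\sigma_{j+1}$. Using also $\xi_k\le1$, we get
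$$r=\sum_{j=0}^M(\sigma_j-\sigma_{j+1})(1-\xi_{t_{j+1}})\ge\rho+\sum_{j=0}^{M-1}(\sigma_j-\sigma_{j+1})\Big(1-K+\frac{K\rho}{\sigma_j}\Big)^+-o(1).$$
As $M\to\infty$, the last sum converges to
$$\int_\rho^1\Big(1-K+\frac{K\rho}\sigma\Big)^+d\sigma=\rho\big(\kappa(\rho,K)-1\big).$$
Letting first $H$ and then $M$ tend to infinity, Lemmas 1 and 2 give the claim. ∎

*Proposition 1.* Here $s_k=(N+1-k)/N$ for $1\le k\le N$, and $\epsilon\to0$. A burst that survives slot $k$ ends by itself in the next slot with probability $w_k=1/(N+1-k)$. Put $w_0=0$. Every stationary policy satisfies
$$1-r=\sum_{k=1}^Nw_kq_k=\sum_{k=0}^{N-1}(w_{k+1}-w_k)\sum_{j>k}q_j, \tag{9}$$
and the coefficients $w_{k+1}-w_k$ are positive. With $s_j$ in place of $q_j$, the right-hand side equals $1$.

Write $i=N-k$. Consider the policy that transmits only at age $k+1$, with probability $\min\{1,\rho/s_{k+1}\}$. It has $r'\le\rho$ and
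$$\sum_{j>k}q_j'=\sum_{j>k}s_j-\min\Big\{\rho,\frac iN\Big\}\frac{i+1}2 .$$
We have $w_1-w_0=1/N$, and $w_{k+1}-w_k=1/(i(i+1))$ for $k\ge1$. Applying Lemma 2 to each term of (9), a $1$-universal stationary policy satisfies
$$\frac{1-r}{1+\epsilon}\le1-\frac{\rho(N+1)}{2N}-\sum_{i=1}^{N-1}\frac{\min\{\rho,i/N\}}{2i}.$$
The right-hand side tends to $1-\rho-\frac\rho2\ln(1/\rho)$. The second inequality of Lemma 2 completes the proof. ∎

## Appendix D: Proof of Theorem 3

Put $R=(1+\epsilon)\rho$. By (2) and (3), every stationary policy of rate at most $\delta$ has $r\le R$.

*Step 1: Monotonicity.* Suppose that the transmission probabilities are raised pointwise. By induction in (1), no entry of $n_k$ or $x_k$ increases. Since $1-r=\sum_kx_k(\mathbf 1-Q\mathbf 1)$, the value of $r$ does not decrease.

*Step 2: Thresholds are optimal within a burst.* This structure is known in related models [4], [7], [8], and we prove the version that we need. Let $f$ be a bounded, strictly increasing penalty. Minimize $F=\sum_{k\ge1}f(k)q_k$ over stationary policies with $r\le R$. A minimizer exists by compactness. The achievable pairs $(F,r)$ form a convex set, and never transmitting gives $r=0<R$. Hence the minimizer also minimizes $F+\lambda r$ without constraint, for some $\lambda\ge0$.

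Let $V_k(z)$ be the least expected remaining value of this Lagrangian cost for a burst observed in state $z$ at age $k$. It is finite. It is also non-decreasing in $k$, because a rule used from age $k+1$ can be used from age $k$ at no greater cost. The Bellman equation is
$$V_k(z)=\min\{G_k(z),\ p\lambda+(1-p)G_k(z)\},\qquad G_k(z)=f(k)+(QV_{k+1})(z).$$
At every pair $(k,z)$ that it reaches, the minimizer must transmit if $G_k(z)>\lambda$ and idle if $G_k(z)<\lambda$. Since $G_k(z)$ is strictly increasing in $k$, equality holds for at most one age in each state. After a change at unreached pairs, the minimizer is therefore a threshold policy $\theta$.

*Step 3: The cost.* The thresholds $\theta_z^\circ$ of Section IV-D exist by continuity of $r$. By Step 1, the policy that uses $\theta_z$ in state $z$ and idles elsewhere has $r\le R$. Thus $\theta_z^\circ\le\theta_z$ for every $z$. By Step 1 again, the policy $\theta^\circ$ has a value of $F$ no larger than that of $\theta$, and hence no larger than that of any stationary policy of rate at most $\delta$.

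Apply this to $f(j)=f_k(j)+\zeta(1-2^{-j})$ and let $\zeta\downarrow0$. We obtain $\sum_{j>k}q_j^\circ\le\sum_{j>k}q_j$ for every such policy. By (3), $T_k^\circ\le(1+\epsilon)T_k^*$, so $\theta^\circ$ is $(1+\epsilon)$-universal.

*Step 4: The rate.* Under $\theta^\circ$, a burst ends by a delivery in state $z$ with probability $p\sum_kn_k^\circ(z)\psi^\circ(k,z)$. Switching off the transmissions in all other states can only increase each $n_k^\circ(z)$. This probability is therefore at most $R$, by the definition of $\theta_z^\circ$. Hence $r^\circ\le\min\{NR,1\}$, and $C^\circ\le r^\circ/(ps_0)=\delta r^\circ/\rho$. ∎

## Appendix E: Proof of Theorem 4

In both parts, $H$ is an integer tending to infinity, $s_0=H^2$, and $\delta=\rho/(ps_0)$. The mean burst length is $O(H)$, so $\epsilon\to0$. By Lemma 1, it suffices to consider a stationary $K$-universal policy $\pi$. All estimates are uniform in $\pi$.

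*Part 1.* Fix a large integer $A$ and write $1-p=e^{-\mu}$, where $0<\mu<\infty$. For $j=1,\dots,N$, define
$$\phi_j=Aj(2N+2-j),\qquad\beta_j=e^{-j/H},\qquad\eta(j)=\frac{e^{j\phi_j}}\Sigma,\qquad\Sigma=\sum_{j=1}^Ne^{j\phi_j}.$$
Take $Q=\operatorname{diag}(\beta_1,\dots,\beta_N)$ and $\rho=(1+Ne^{-A})/\Sigma$.

We build one competitor for each $i\in\{1,\dots,N\}$. Its thresholds lie on the tangent at $i$ to the parabola $j\mapsto H\phi_j$:
$$\theta_{ij}=H\big(\phi_j+A(j-i)^2\big)=H(b_ij+Ai^2),\qquad b_i=2A(N+1-i)>0 .$$
A delivery requires the burst to outlast its threshold, so this competitor has
$$r'\le\sum_j\eta(j)\beta_j^{\theta_{ij}}=\frac1\Sigma\sum_je^{-Aj(j-i)^2}\le\rho .$$

Consider the deadline $k_i=\lceil\mu b_iH^2\rceil$, and put $E_i=\exp\big(\mu HAi^2-\mu(k_i+1)\big)$. The terms that are linear in $j$ cancel up to rounding, which gives, for every $j$,
$$e^{-N/H}E_i\le\beta_j^{k_i}\,e^{-\mu(k_i+1-\theta_{ij})}\le E_i. \tag{10}$$
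Let $d=\lceil\sqrt H\rceil$. For large $H$, we have $k_i>\theta_{ij}+d$ for all $j$. The middle term of (10) is then the probability that a burst in state $j$ survives slot $k_i+1$ under the competitor. Thus $q'_{k_i+1}\le E_i$. The competitor always transmits after that age, so
$$\sum_{k>k_i}q_k'\le E_i/p. \tag{11}$$

For the policy $\pi$, let $\xi_i=\prod_{k\le H\phi_i+d}(1-p\psi(k,i))$. Each later factor $1-p\psi(k,i)$ is at least $e^{-\mu}$. Since $\theta_{ii}=H\phi_i$, inequality (10) gives
$$q_{k_i+1}\ge\eta(i)\,\beta_i^{k_i}\,\xi_i\,e^{-\mu(k_i+1-\theta_{ii}-d)}\ge\eta(i)\,\xi_i\,e^{\mu d-N/H}E_i .$$
Combining this with (11) and Lemma 2, we find
$$\xi_i\le\frac{K(1+\epsilon)}{p\,\eta(i)}\,e^{N/H-\mu d}\longrightarrow0 .$$
Under $\pi$, a burst therefore ends by a delivery in state $i$ with probability at least
$$\eta(i)\,\beta_i^{H\phi_i+d}(1-\xi_i)=\frac{e^{-id/H}(1-\xi_i)}\Sigma=\frac{1-o(1)}\Sigma .$$
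These $N$ events are disjoint, so $r\ge(N-o(1))/\Sigma$. By Lemma 2,
$$\Gamma_K\ge\frac N{1+Ne^{-A}}-o(1).$$
Choosing first $A$ and then $H$ large proves part 1.

*Part 2.* Let $M=\lceil1/\rho\rceil$ and $\zeta=(1-p)^H$. Each burst has a type $j$, uniform on $\{1,\dots,M\}$. If unattended, it lasts $H+j$ slots with probability $\zeta^j$, and $H$ slots otherwise. The error state consists of the type and the age.

Competitor $j$ always transmits on bursts of type $j$ and ignores all others, so $r'\le1/M\le\rho$. Types below $j$ never reach age $H+j$. Under this competitor, a burst of any other given type survives slot $H+j$ with probability at most $\zeta^{j+1}$. No burst lasts more than $H+M$ slots, and hence
$$\sum_{k\ge H+j}q_k'\le M\zeta^{j+1}.$$

Let $\xi_j$ be the probability under $\pi$ that a burst of type $j$ sees no delivery in its first $H$ slots. Then $q_{H+j}\ge\zeta^j\xi_j(1-p)^M/M$. Lemma 2 gives
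$$\xi_j\le K(1+\epsilon)M^2(1-p)^{-M}\zeta\longrightarrow0 .$$
Thus $r\ge1-\max_j\xi_j\to1$, and $\Gamma_K\ge1/\rho-o(1)$. ∎

## Appendix F: Proof of Theorem 5

For a large integer $H$, take $Q=\operatorname{diag}(\beta_1,\beta_2)$ with
$$\beta_1=1-\frac1H,\qquad\beta_2=1-\frac1{2H},\qquad\eta=\Big(1-\frac1H,\ \frac1H\Big).$$
The mean burst length is $H+1$. We set $s_0=(H+1)/\epsilon$, so that the load is exactly $\epsilon$. By Lemma 1, it suffices to consider stationary policies.

Always transmitting gives $J^*(f_0,1)\le1/(ps_0)$. Suppose that $J_\pi(f_0)\le K_0J^*(f_0,1)$. Then
$$s_0\nu=m_0\ge1-\frac{K_0}{ps_0}.$$
Whatever $\pi$ does, the bursts in state $2$ give
$$J_\pi(f_k)\ge\nu B_k,\qquad B_k=\frac1H\sum_{j>k}\beta_2^{j-1}(1-p)^j>0 .$$

Let $\pi'$ use the threshold $H^2$ in state $1$ and the threshold $0$ in state $2$. Its mean burst length is at least $(H-1)(1-\beta_1^{H^2})$ and at most $H+1$. Therefore $s_0\nu'\to1/(1+\epsilon)$ as $H\to\infty$. Choose $K'\in(K,1+\epsilon)$, and fix $H$ so large that $\nu\ge K'\nu'$ for every policy $\pi$ as above.

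The cost of $\pi'$ satisfies
$$J_{\pi'}(f_k)\le\nu'\Big(B_k+\sum_{j>k}\beta_1^{j-1}(1-p)^{j-H^2}\Big)\le\nu'B_k\Big(1+H(1-p)^{-H^2}\Big(\frac{\beta_1}{\beta_2}\Big)^k\Big).$$
Since $\beta_1<\beta_2$, we can fix $k$, independently of $\pi$, so that the last factor is below $K'/K$. Then
$$J_\pi(f_k)\ge K'\nu'B_k>KJ_{\pi'}(f_k)\ge KJ^*(f_k,1).\qquad∎$$
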